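\documentclass[hidelinks,onefignum,onetabnum]{siamart251216}

\usepackage{amsfonts,amssymb,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\newsiamremark{remark}{Remark}
\newsiamthm{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\grad}{\nabla}
\newcommand{\hess}{\nabla^2}
\newcommand{\dd}{\mathrm{d}}

\headers{Complexity of Multilevel Newton Methods}{}
\title{The Level-by-Level Complexity of Multilevel Newton Methods for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many fine-level evaluations a coarse space can save in the minimization of a convex function with $L$-Lipschitz Hessian. Suppose that a minimizer lies within distance $D$ of the initial point and within distance $\delta$ of the coarse space through that point. For small $\varepsilon$, and up to logarithmic factors, a deterministic method then needs $(LD\delta^2/\varepsilon)^{2/7}$ fine-level evaluations to reach accuracy $\varepsilon$, compared with $(LD^3/\varepsilon)^{2/7}$ for optimal single-level methods. The lower bound holds, in sufficiently high dimension, for every finite budget of coarse-level evaluations. The upper bound is attained by an accelerated multilevel regularized Newton method, simultaneously on all levels of a nested hierarchy. It requires neither strong convexity nor a bound on the norm of the Hessian.
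\end{abstract}

\begin{keywords}
multilevel optimization, regularized Newton methods, oracle complexity, lower bounds, acceleration
\end{keywords}

\begin{MSCcodes}
90C25, 90C60, 65K05, 90C06
\end{MSCcodes}

\section{Introduction}
For a convex function with $L$-Lipschitz Hessian, the cubic Newton method \cite{NP06} reduces the function-value gap at the rate $\Op(k^{-2})$. So does the gradient-regularized Newton method
\begin{equation}\label{eq:rn}
 x_{k+1}=x_k-\big(\hess f(x_k)+a_kI\big)^{-1}\grad f(x_k),
\end{equation}
in which $a_k$ is of order $\sqrt{L\norm{\grad f(x_k)}}$ \cite{Mis23,DN24}. Accelerated methods \cite{MS13,CHJJS22,KG22} reach accuracy $\varepsilon$ with $\Op\big((LD^3/\varepsilon)^{2/7}\big)$ evaluations of the gradient and the Hessian, where $D$ is the initial distance to a minimizer, and this number is optimal \cite{ASS19}. Each of these evaluations involves all the variables.

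Multilevel methods \cite{Nash00,GST08} aim to replace most of this work by work in low-dimensional subspaces. Given restriction operators $R_i$, they usually admit a coarse step when
\begin{equation}\label{eq:test}
 \norm{R_i\grad f(x_k)}\ge\sigma_g\norm{\grad f(x_k)}
\end{equation}
for a fixed $\sigma_g>0$ and the left-hand side is not too small. Gratton, Sartenaer, and Toint \cite{GST08} and Calandra et al.\ \cite{CGRV21} showed that such methods retain the complexity of their single-level counterparts on nonconvex problems. Recently, Tsipinakis and Voigt \cite{TV26} proved that a multilevel version of \eqref{eq:rn} with row-nested restriction operators retains the $\Op(k^{-2})$ rate on convex problems, and they observed large savings in their experiments.

These theorems say that coarse steps do not spoil the rate. They do not say that coarse steps save anything, because the resulting bounds on the number of fine iterations are no better than the single-level ones. Indeed, \eqref{eq:test} can overlook an ideal coarse space. If $f(u,w)=g(w+\alpha u)$ on $\R^2$, with coarse variable $u$ and $0<\alpha<\sigma_g$, then the test fails at every nonstationary point, although $f$ can be minimized by changing $u$ alone. This leaves a basic question. How many evaluations on each level are necessary and sufficient, given how well the coarse spaces approximate a solution?

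\textbf{Contributions.}
We answer this question for deterministic methods. Let $\{0\}=V_0\subset V_1\subset\cdots\subset V_q=\R^n$ be the spaces of the hierarchy, and let $\delta_i$ bound the distance from a minimizer to $x_0+V_{i-1}$, with $\delta_1=D$. The complexity of level $i$ is governed by
\begin{equation}\label{eq:kappa}
 \kappa_i\coloneqq\frac{LD\delta_i^2}{\varepsilon}.
\end{equation}
\Cref{thm:lower,cor:lower} show that every deterministic method needs at least $c\kappa_i^{2/7}-1$ evaluations on the levels $i,\dots,q$, however large its budget on the coarser levels. \Cref{thm:upper} gives one method that uses at most
\[
 (1+\kappa_i)^{2/7}\,\big(C\log(q+1+\kappa_1)\big)^{5q}
\]
evaluations on level $i$, for all $i$ at once. For hierarchies of arbitrary depth, the logarithmic factor can be replaced by $\kappa_1^{o(1)}$, uniformly in $q$ (\Cref{cor:depth}). Thus, up to these factors, the method has the optimal $\Op(k^{-7/2})$ rate in the total number of evaluations, while only a fraction $(\delta_q/D)^{4/7}$ of them is made on the fine level. If $\varepsilon\ge LD\delta_q^2$ and $q$ is fixed, polylogarithmically many fine evaluations suffice.

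The product $D\delta_i^2$ is not the one that standard arguments suggest. Placing a classical hard function in $V_{i-1}^\perp$ gives a lower bound with $\delta_i^3$, while Taylor's theorem controls outdated fine derivatives only in terms of $D^2\delta_i$. We close the gap from both sides. The lower bound uses a narrow valley that is slightly tilted out of the coarse space. The descent direction along the valley is almost coarse, yet it cancels exactly from all reduced gradients and Hessians. The upper bound uses an inequality (\Cref{lem:remainder}) that bounds the linearization error of the gradient by a Bregman divergence.

\subsection{Related work}
The closest work is \cite{TV26}, from which we take the setting: a convex objective with Lipschitz Hessian, nested restriction operators that act directly on the fine space, and regularized Newton steps. Other multilevel Newton-type methods are analyzed in \cite{GST08,CGRV21,HKP22}. Mesh-independent convergence of subspace correction is known under uniform convexity and a stable space decomposition \cite{TX02}, which we do not assume. For general convex functions, the bounds for random-subspace and Krylov-subspace Newton methods \cite{HDRN20,JRSMHC24} contain a term of order $1/k$ that depends on the size of the Hessian.

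Separate complexity bounds for separate blocks of variables are known for first-order methods. If $\norm{\hess f}\le H$, then accelerated block methods \cite{NS17,KGM22} need about $\sqrt{H\delta^2/\varepsilon}$ partial gradients for a block whose initial distance to the solution is $\delta$. Higher-order methods have been used in the inner block of such problems \cite{Ost22} and to separate the complexities of two convex summands \cite{KGD20}. Lazy methods \cite{DCJ23,ZCLZ26} reuse one Hessian over many iterations, with a trade-off that was determined in \cite{ZCLZ26}. They evaluate the full gradient at every iteration, as does the test \eqref{eq:test}. Our method saves full gradients as well as full Hessians. We are not aware of earlier matching level-wise bounds for second-order methods.

Several of our tools are borrowed. The lower bound uses the chain functions and resisting oracles of \cite{NY83,ASS19}. A one-sided chain with a penalty that restores convexity far from the origin also appears in \cite{Dorn26}. Our recursion combines the accelerated proximal point method \cite{Gul92,MS13}, the amortization of its inner work \cite{KG22}, and accumulative regularization \cite{AZ18,LOZ23}. \Cref{lem:remainder} is proved by Glaeser's argument for nonnegative smooth functions \cite{Gla63}. Other ways in which convexity limits the variation of the Hessian are used in \cite{Nes21,ZCLZ26,Dorn26}.

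\subsection{Main assumptions and notation}
We minimize a twice continuously differentiable convex function $f:\R^n\to\R$, starting from $x_0\in\R^n$. There are $q-1$ coarse levels, and level $q$ is the fine level.

\begin{assumption}\label{ass:L}
For some $L>0$ and all $x,y\in\R^n$, we have $\norm{\hess f(x)-\hess f(y)}\le L\norm{x-y}$.
\end{assumption}

\begin{assumption}\label{ass:R}
The matrices $R_i\in\R^{n_i\times n}$, $i=1,\dots,q$, have full row rank, and $P_i\coloneqq R_i^\top$. The spaces $V_i\coloneqq\operatorname{range}(P_i)$ satisfy $\{0\}\eqqcolon V_0\subset V_1\subset\cdots\subset V_q=\R^n$.
\end{assumption}

\begin{assumption}\label{ass:delta}
There are numbers $D=\delta_1\ge\delta_2\ge\cdots\ge\delta_q>0$ and a minimizer $x^*$ of $f$ such that $\operatorname{dist}(x^*-x_0,V_{i-1})\le\delta_i$ for $i=1,\dots,q$.
\end{assumption}

The row-nested operators of \cite{TV26}, completed by $R_q=I$, satisfy Assumption~\ref{ass:R}. Assumption~\ref{ass:delta} holds with $\delta_i=D$ whenever $\norm{x^*-x_0}\le D$, and smaller values measure the quality of the hierarchy.

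A \emph{level-$i$ evaluation} at a point $x\in\R^n$ returns
\[
 f(x),\qquad R_i\grad f(x),\qquad R_i\hess f(x)P_i .
\]
A \emph{deterministic method} knows $x_0$, $L$, the $R_i$, and the $\delta_i$. It chooses each point, each level, and its output as arbitrary functions of the earlier answers. We write $f^*\coloneqq f(x^*)$, and $\norm{\cdot}$ is the Euclidean or spectral norm. The orthogonal projector onto $V_i\cap V_{i-1}^\perp$ is denoted by $Q_i$. A level-$i$ evaluation determines $Q_j\grad f(x)$ and $Q_j\hess f(x)Q_k$ for all $j,k\le i$. The Bregman divergence of $f$ is
\[
 B(y,x)\coloneqq f(y)-f(x)-\ip{\grad f(x)}{y-x}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\textbf{Organization.}
\Cref{sec:lower} proves the lower bound, first for two levels and then for a hierarchy. \Cref{sec:upper} presents the method and the matching upper bound. \Cref{sec:conclusions} discusses the limitations of the results. Two technical proofs are deferred to the appendix.

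\section{The two-level lower bound}\label{sec:lower}
In this section $x=(u,w)\in\R^d\times\R^d$, $x_0=0$, and the coarse space is $V_1=\R^d\times\{0\}$. A coarse evaluation thus returns the value and the first two derivatives with respect to $u$. We put $\delta\coloneqq\delta_2$ and
\[
 \theta\coloneqq\delta/D\in(0,1],\qquad z\coloneqq w-\theta u .
\]
The hard functions grow rapidly away from the valley $\{z=0\}$. On the valley they reduce to a chain of terms $\theta^2\varphi(a-b)$, where $a$ and $b=\ip{e}{u}$ are consecutive coordinates of $u$ in a hidden orthonormal system. Since $b=\ip{e}{w}/\theta$ on the valley, we could hide $e$ from the coarse level by writing the term as $\theta^2\varphi(a-\ip{e}{w}/\theta)$. However, the third derivative would then be of order $1/\theta$. We therefore imitate this expression only to second order in $z$, and add terms that restore convexity without revealing $e$.

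Let $\beta(t)\coloneqq\sin t$ on $[0,\pi]$ and $\beta(t)\coloneqq0$ elsewhere. Define $\varphi,\omega\in C^3(\R)$, both vanishing at $0$ together with their first three derivatives, by
\[
 \varphi''=\beta^2,\qquad \omega'''(t)=40\int_0^t\mathbf 1_{[-1,\pi+1]}(s)\,\dd s .
\]
The functions $\varphi$, $\omega$, and $\omega''$ are convex and nonnegative, and $\varphi'''$ and $\omega'''$ are bounded. Moreover, $0\le\varphi'\le\pi/2$ and $\varphi(\pi)=\pi^2/4$. With the notation $\Delta_\zeta g(t)\coloneqq g(t+\zeta)+g(t-\zeta)-2g(t)$, let
\begin{align*}
 Y(t,\zeta)&\coloneqq\theta^2\varphi(t)+\tfrac{\theta}{2}\big(\varphi(t-\zeta)-\varphi(t+\zeta)\big)+\tfrac12\Delta_\zeta\varphi(t),\\
 \Psi(t,z)&\coloneqq\mathbb E\,\omega\big(t+\ip{\xi}{z}\big)-\omega(t).
\end{align*}
The second argument of $\Psi$ may be a vector or a scalar, and $\xi$ is standard Gaussian of the same dimension. Hence $\Psi(t,z)$ depends on $z$ only through $\norm z$. For a unit vector $e\in\R^d$, one link of the chain is
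\begin{equation}\label{eq:link}
 h_e(a,b,z)\coloneqq Y(a-b,\zeta)+\Psi(a-b,\zeta)+\Psi(a,z)-\Psi(a,\zeta),\qquad\zeta\coloneqq\ip{e}{z}.
\end{equation}

\begin{lemma}\label{lem:link}
The function $h_e:\R\times\R\times\R^d\to\R$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Its Hessian is $C$-Lipschitz, and its value, gradient, and Hessian vanish at the origin.
\item For each fixed $z$, it is convex in $(a,b)$.
\item $h_e(a,b,z)\ge\theta^2\varphi(a-b)-2\theta|\zeta|$, with equality if $z=0$.
\item If $\zeta=-\theta b$, then $|h_e(a,b,z)-\theta^2\varphi(a)-\Psi(a,z)|\le C|b|^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
See \Cref{app:link}.
\end{proof}

Property (d) is the cancellation that hides $e$. If $\ip ew=0$ and $b=\ip eu$, then $\zeta=-\theta b$ for every $u$, and the link agrees to second order in $b$ with a function that does not involve $e$.

Fix an integer $J\ge1$, mutually orthogonal subspaces $E_1,\dots,E_J\subset\R^d$ with orthogonal projectors $\Pi_j$, and unit vectors $e_j\in E_j$. Put $\varrho\coloneqq\pi J^{3/2}$, $p_0\coloneqq\pi J$, and $p_j\coloneqq\ip{e_j}{u}$. For $v=(u,z)$ define
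\begin{equation}\label{eq:chain}
 \mathcal H(v)\coloneqq\sum_{j=1}^Jh_{e_j}(p_{j-1},p_j,\Pi_jz).
\end{equation}
If $v$ changes by a vector of length $s$, and $s_j$ is the length of the resulting change in the argument of the $j$th link, then $\sum_js_j^2\le2s^2$. At $v=0$, only the first link has a nonzero argument, of length $p_0\le\varrho$. Hence, by \Cref{lem:link}(a), there is an absolute constant $C_0\ge1$ such that $\hess\mathcal H$ is $C_0$-Lipschitz and
\begin{equation}\label{eq:Hbound}
 \norm{\hess\mathcal H(v)}\le C_0(\norm v+\varrho).
\end{equation}
With $\mu\coloneqq4C_0^2\varrho^4/\theta^2$, the hard function is
\begin{equation}\label{eq:hard}
 f_0(u,w)\coloneqq\mathcal H(v)+\frac{\theta^2}{\varrho^2}\norm u^2+\mu\norm z^2+2C_0\big(\norm v-\varrho\big)_+^3,\qquad v=(u,w-\theta u).
\end{equation}
Only its first term depends on the $E_j$ and $e_j$.

\begin{proposition}\label{prop:hard}
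The function $f_0$ is convex, and its Hessian is $L_0$-Lipschitz for an absolute constant $L_0$. It has a minimizer $x^*=(u^*,w^*)$ with $\norm{x^*}\le3\varrho$ and $\norm{w^*}\le3\theta\varrho$. Moreover,
\begin{equation}\label{eq:gap}
 f_0(u,w)-f_0(x^*)\ge\theta^2J/3\qquad\text{whenever }\ip{e_J}{u}=0 .
\end{equation}
\end{proposition}

\begin{proof}
The map $(u,w)\mapsto v$ is linear and invertible, with norm at most $2$. Thus it suffices to check smoothness and convexity in $v$. The function $(\norm v-\varrho)_+^3$ is $C^2$, and its third derivative is bounded by an absolute constant off the sphere $\norm v=\varrho$. This gives the Lipschitz bound. For convexity we distinguish two cases.

\textbf{Case I:} $s\coloneqq\norm v\ge2\varrho$. The Hessian of the last term in \eqref{eq:hard} has the eigenvalues $12C_0(s-\varrho)$ and $6C_0(s-\varrho)^2/s$. Both are at least $\frac32C_0s\ge C_0(s+\varrho)$, so the total Hessian is positive semidefinite by \eqref{eq:Hbound}.

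\textbf{Case II:} $\norm v\le2\varrho$. Here $\norm{\hess\mathcal H}\le3C_0\varrho$, and $\hess_{uu}\mathcal H\succeq0$ by \Cref{lem:link}(b). The second derivative of \eqref{eq:hard} in a direction $(\dot u,\dot z)$ is therefore at least
\[
 \frac{2\theta^2}{\varrho^2}\norm{\dot u}^2-6C_0\varrho\norm{\dot u}\norm{\dot z}+(2\mu-3C_0\varrho)\norm{\dot z}^2 .
\]
This is nonnegative because $2\mu-3C_0\varrho\ge5C_0^2\varrho^4/\theta^2$.

Next, $2\theta\sum_j|\ip{e_j}{z}|\le\theta^2+J\norm z^2$ and $\mu\ge2J$. Hence \Cref{lem:link}(c) gives
\begin{equation}\label{eq:f0lower}
 f_0(u,w)\ge\theta^2\sum_{j=1}^J\varphi(p_{j-1}-p_j)-\theta^2+\frac{\theta^2}{\varrho^2}\norm u^2+\frac\mu2\norm z^2 .
\end{equation}
In particular, a minimizer exists. At $u=p_0\sum_je_j$ and $z=0$ we have $\norm u=\varrho$ and $f_0=\theta^2$. By \eqref{eq:f0lower}, a minimizer therefore satisfies $\norm{u^*}\le\sqrt2\varrho$ and $\norm{z^*}\le\theta$. Consequently, $\norm{w^*}\le2\theta\varrho$ and $\norm{x^*}\le3\varrho$.

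Finally, if $p_J=0$, then the differences $p_{j-1}-p_j$ have mean $\pi$. By Jensen's inequality and \eqref{eq:f0lower}, the gap is at least $\theta^2(\pi^2J/4-2)\ge\theta^2J/3$.
\end{proof}

\subsection{Complexity analysis}
We now show that a method needs one fine evaluation for each vector $e_j$. Coarse evaluations may reveal the subspace $E_j$, but not the position of $e_j$ in it.

\begin{theorem}\label{thm:lower}
Let $L>0$ and $0<\delta\le D$, let $0\le N\le K$ be integers, and let $d\ge(N+2)(2K+3)$. Consider a deterministic two-level method that makes at most $K$ evaluations, of which at most $N$ are fine. Then there is a convex function $f$ on $\R^d\times\R^d$, satisfying Assumptions~\ref{ass:L} and~\ref{ass:delta} with $\delta_2=\delta$, on which the output $\hat x$ of the method obeys
\[
 f(\hat x)-f^*\ge c\,\frac{LD\delta^2}{(N+1)^{7/2}} .
\]
\end{theorem}

\begin{proof}
Let $J\coloneqq N+1$ and $s\coloneqq D/(3\varrho)$, and consider the functions $f(x)=(L/L_0)s^3f_0(x/s)$. By \Cref{prop:hard}, they satisfy the assumptions, and the gap \eqref{eq:gap} becomes
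\[
 \frac{L}{L_0}\cdot\frac{D^3}{27\pi^3J^{9/2}}\cdot\frac{\theta^2J}{3}=c\,\frac{LD\delta^2}{J^{7/2}} .
\]
After this rescaling, we may regard the method as acting on $f_0$. It remains to choose the $E_j$ and $e_j$ so that its output $(\hat u,\hat w)$ satisfies $\ip{e_J}{\hat u}=0$.

We proceed in stages $j=1,\dots,J$. Call the components $u$ and $w$ of the query points, and of the output, the \emph{used vectors}. There are at most $2K+2$ of them. At the start of stage $j$, choose a subspace $E_j$ of dimension $2K+3$ that is orthogonal to $E_1,\dots,E_{j-1}$ and to all vectors used so far. The bound on $d$ permits this. Answer each coarse query of the stage from \eqref{eq:hard}, with $\mathcal H$ replaced by
\begin{equation}\label{eq:fake}
 \sum_{i<j}h_{e_i}(p_{i-1},p_i,\Pi_iz)+\theta^2\varphi(p_{j-1})+\Psi(p_{j-1},\Pi_jz).
\end{equation}
The stage ends when the method asks a fine query or announces its output. At that moment, choose a unit vector $e_j\in E_j$ orthogonal to all used vectors, including the two new ones. Answer the fine query, if there is one, with $\mathcal H$ replaced by its first $j$ links. Once the output has been announced, carry out the remaining stages without queries. Since there are at most $J-1$ fine queries, the output is announced before $e_J$ is chosen. Hence $\ip{e_J}{\hat u}=0$.

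We check that all answers are correct for the final function $f_0$. Let $(u,w)$ be a query of stage $j$. For $i>j$ we have $p_{i-1}=p_i=0$ and $\Pi_iz=0$ at this point. By \Cref{lem:link}(a), the $i$th link contributes nothing to the value, the gradient, or the Hessian. This settles the fine queries. For a coarse query, we also have $\ip{e_j}{u}=\ip{e_j}{w}=0$. Thus, at every point $(u+\dot u,w)$,
\[
 p_j=\ip{e_j}{\dot u},\qquad\ip{e_j}{\Pi_jz}=-\theta p_j .
\]
By \Cref{lem:link}(d), the $j$th link differs there from the last two terms of \eqref{eq:fake} by at most $C\norm{\dot u}^3$. The value and the first two derivatives with respect to $u$ therefore agree at $(u,w)$. As the method is deterministic, it produces the same output when run on $f_0$.
\end{proof}

\begin{corollary}\label{cor:lower}
Let Assumption~\ref{ass:R} hold, and fix $L$, $\delta_1,\dots,\delta_q$, and a level $i$. Let $N$, $K$, and $d$ be as in \Cref{thm:lower}, and suppose that $n_1\ge2d$ and $\operatorname{rank}Q_i\ge d$. Consider a deterministic method that makes at most $K$ evaluations, of which at most $N$ are on the levels $i,\dots,q$. If it reaches accuracy $\varepsilon$ on every convex function satisfying Assumptions~\ref{ass:L} and~\ref{ass:delta}, then $N\ge c\kappa_i^{2/7}-1$.
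\end{corollary}

\begin{proof}
We may take $x_0=0$. For $i\ge2$, identify the $u$-space with a subspace of $V_1$ and the $w$-space with a subspace of $\operatorname{range}(Q_i)$. Use the functions of \Cref{thm:lower} with $\delta=\delta_i$, extended to be constant in the remaining orthogonal directions. Their minimizer $x^*$ has distance $\norm{w^*}\le\delta_i\le\delta_k$ from $V_{k-1}$ for $2\le k\le i$, and distance zero for $k>i$. Thus Assumption~\ref{ass:delta} holds. An evaluation on a level below $i$ can be simulated by a coarse evaluation, and any other by a fine one, so \Cref{thm:lower} applies. For $i=1$, place both spaces orthogonally in $V_1$, take $\delta=D$, and regard every evaluation as fine.
\end{proof}

\Cref{thm:lower} shows that the difficulty of the fine level is not determined by the distance $\delta$ alone. It also grows with the distance $D$ to be traveled in the coarse space, regardless of the coarse budget $K$. The hard functions have large curvature $\mu$ across the valley, so there is no conflict with the first-order bounds in \cite{NS17,KGM22}.

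\section{The accelerated multilevel Newton method}\label{sec:upper}
Throughout this section, Assumptions~\ref{ass:L}--\ref{ass:delta} hold and $\varepsilon>0$ is given. The method stores the most recent evaluation on each level. Its Newton steps use current derivatives on the coarsest level and linearizations of the gradient on the finer levels. In contrast to \cite{TV26}, a step after a coarse evaluation is not confined to the coarse space. This allows the iterates to follow valleys such as those of \Cref{sec:lower}.

\subsection{The linearization error and the working norm}
The next inequality is the source of the factor $\delta_i^2$ in the upper bound.

\begin{lemma}\label{lem:remainder}
For all $x,y\in\R^n$,
\[
 \norm{\grad f(y)-\grad f(x)-\hess f(x)(y-x)}^2\le4L\norm{y-x}\,B(y,x).
\]
\end{lemma}

\begin{proof}
Let $h\coloneqq y-x\ne0$ and $b(v)\coloneqq B(y+v,x+v)$. By convexity, $b\ge0$ on $\R^n$. Moreover,
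\begin{align*}
 \grad b(v)&=\grad f(y+v)-\grad f(x+v)-\hess f(x+v)h\\
 &=\int_0^1\big(\hess f(x+v+th)-\hess f(x+v)\big)h\,\dd t .
\end{align*}
Hence $\grad b$ is Lipschitz with constant $2L\norm h$. A gradient step from the origin gives
\[
 0\le b\Big(-\frac{\grad b(0)}{2L\norm h}\Big)\le b(0)-\frac{\norm{\grad b(0)}^2}{4L\norm h},
\]
which is the claim.
\end{proof}

We work in a norm that scales each level by $\delta_i$ and absorbs the initial Hessian. After one fine evaluation at $x_0$, set
\begin{equation}\label{eq:metric}
\begin{gathered}
 W\coloneqq\sum_{i=1}^q\delta_i^{-2}Q_i,\qquad G_0\coloneqq W+\frac{\hess f(x_0)}{LD^3},\qquad\bar x\coloneqq x_0-\frac{G_0^{-1}\grad f(x_0)}{LD^3},\\
 \chi\coloneqq6\sqrt q,\qquad G\coloneqq\chi^{-2}G_0,\qquad L_i\coloneqq\chi^3LD\delta_i^2,\qquad\Lambda\coloneqq5qL_1 .
\end{gathered}
\end{equation}
For vectors, write $|v|\coloneqq(v^\top Gv)^{1/2}$ and $|g|_*\coloneqq(g^\top G^{-1}g)^{1/2}$.

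\begin{lemma}\label{lem:metric}
The following hold for all $x,y,v\in\R^n$ and all levels $j,k$.
\begin{enumerate}[label=(\alph*)]
\item $|\bar x-x^*|\le1/4$, and $\hess f(x)\preceq\Lambda G$ whenever $|x-x^*|\le4q$.
\item $|(\hess f(x)-\hess f(y))v|_*\le L_1|x-y|\,|v|$.
\item $|Q_j(\hess f(x)-\hess f(y))Q_kv|_*\le\sqrt{L_jL_k}\,|x-y|\,|v|$.
\item $|Q_j(\grad f(y)-\grad f(x)-\hess f(x)(y-x))|_*^2\le4L_j|y-x|\,B(y,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $G_0\succeq W\succeq D^{-2}I$, we have
\[
 \norm v\le\chi D|v|,\quad\norm{Q_kv}\le\chi\delta_k|v|,\quad|g|_*\le\chi D\norm g,\quad|Q_jg|_*\le\chi\delta_j\norm g .
\]
Thus (b) and (c) follow from Assumption~\ref{ass:L}, and (d) follows from \Cref{lem:remainder}.

For (a), let $h\coloneqq x^*-x_0$. Then $\norm{Q_ih}\le\delta_i$, so $h^\top Wh\le q$. Furthermore,
\[
 G_0(x^*-\bar x)=Wh+\frac{\grad f(x_0)+\hess f(x_0)h}{LD^3},
\]
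and the numerator has norm at most $LD^2/2$ because $\grad f(x^*)=0$. Taking the $G_0^{-1}$-norm gives $\chi|x^*-\bar x|\le\sqrt q+1/2\le\chi/4$. If $|x-x^*|\le4q$, then $\norm{x-x_0}\le5q\chi D$. Hence
\[
 \hess f(x)\preceq\hess f(x_0)+5q\chi LD\,I\preceq5q\chi LD^3G_0=\Lambda G .
\]
\end{proof}

\subsection{The recursion}
By \Cref{lem:metric}(d), a linearization at $x$ remains accurate at $y$ as long as $B(y,x)$ is small. This is the case if the gradient at $x$ is small and the value at $y$ is nearly optimal. We therefore organize the method around the following subproblems.

\begin{definition}[Tasks]\label{def:task}
A \emph{task} is a triple $\T=(F,x,\gamma)$ with $\gamma>0$ and $|\grad F(x)|_*\le\gamma$. Here $F=f+\psi$, and $\psi$ is a known quadratic function with $\hess\psi=\sigma G$ for some $\sigma>0$. We call $\sigma$ the \emph{modulus} and $r\coloneqq\gamma/\sigma$ the \emph{radius} of $\T$. A point $x^+$ \emph{solves} $\T$ if $|\grad F(x^+)|_*\le\gamma/2$. We denote the minimizer and the minimum of $F$ by $x_F$ and $F^*$, and define
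\[
 \En_\T(v)\coloneqq\gamma^2+\sigma\big(F(v)-F^*\big).
\]
\end{definition}

By strong convexity, every task satisfies
\begin{equation}\label{eq:task}
 |x-x_F|\le r,\qquad F(x)-F^*\le\frac{\gamma^2}{2\sigma}.
\end{equation}
Fix the parameters
\begin{equation}\label{eq:S}
 S\coloneqq\lceil\log_2(2+\Lambda/\varepsilon)\rceil,\qquad T\coloneqq20S,\qquad\Gamma\coloneqq16T^2 .
\end{equation}
\Cref{alg:split} reduces one task to roughly $m$ tasks with larger modulus and smaller radius. It makes no evaluations of its own. Its loop over $k$ is an accelerated proximal point method, and its loop over $s$ converts small function values into a small gradient. The proximal points are computed by continuation in the parameter $\nu$, so that every subtask starts at a point with a small gradient.

\begin{algorithm}[t]
\caption{$\textsc{Split}(\T,m)$}\label{alg:split}
\begin{algorithmic}
\REQUIRE A task $\T=(F,x,\gamma)$ with modulus $\sigma$, and a real number $m\ge1$.
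\STATE Set $F_0\coloneqq F$, $u_0\coloneqq x$, $\tau\coloneqq\gamma/(8T^2)$, and $\bar k\coloneqq\lceil2(T-1)m\rceil$.
\FOR{$s=0,\dots,S$}
\STATE Set $\sigma_s\coloneqq2^s\sigma$, $\lambda\coloneqq m^2\sigma_s$, $\rho\coloneqq m^{-3/2}\gamma/\sigma_s$, $A_0\coloneqq1/\sigma_s$, and $w_0\coloneqq z_0\coloneqq u_s$.
\FOR{$k=1,\dots,\bar k$}
\STATE Set $A_k\coloneqq(m+k/2)^2/\lambda$ and $a_k\coloneqq A_k-A_{k-1}$.
\STATE Set $y_k\coloneqq(A_{k-1}w_{k-1}+a_kz_{k-1})/A_k$.
\STATE Set $w_k\coloneqq\textsc{Prox}(y_k)$ and $z_k\coloneqq z_{k-1}+a_k\lambda(w_k-y_k)$.
\ENDFOR
\STATE Set $u_{s+1}\coloneqq w_{\bar k}$ and $F_{s+1}\coloneqq F_s+\frac{\sigma_s}{2}|\cdot-u_{s+1}|^2$.
\ENDFOR
\STATE \textbf{return} $u_{S+1}$.
\medskip
\STATE \textbf{Procedure} $\textsc{Prox}(y)$, with $F_s^\nu\coloneqq F_s+\frac\nu2|\cdot-y|^2$:
\STATE Set $w\coloneqq y$, $\nu\coloneqq2^{S+3}\lambda$, and $\bar\gamma\coloneqq\lambda\rho/2$.
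\WHILE{$\nu>\lambda$}
\STATE Set $\alpha\coloneqq\rho/(\rho+2|w-y|)$ and replace $\nu$ by $\max\{\lambda,\nu/(1+\alpha)\}$.
\STATE Replace $w$ by a solution of the subtask $(F_s^\nu,w,\nu\rho)$.
\ENDWHILE
\WHILE{$\bar\gamma>\tau$}
\STATE Replace $w$ by a solution of the subtask $(F_s^\lambda,w,\bar\gamma)$, and halve $\bar\gamma$.
\ENDWHILE
\STATE \textbf{return} $w$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:split}
Let $\T=(F,x,\gamma)$ be a task with modulus $\sigma\ge\varepsilon$ and radius $r$. Suppose that $\hess f(v)\preceq\Lambda G$ whenever $|v-x_F|\le3r$. Provided that the preceding subtasks have been solved, each subtask $\T'=(F',x',\gamma')$ posed by $\textsc{Split}(\T,m)$ is a task, and its modulus $\sigma'$ and radius $r'$ satisfy
\begin{equation}\label{eq:child}
 \sigma'\ge m^2\sigma,\qquad r'\le m^{-3/2}r,\qquad|x_{F'}-x_F|\le3r,\qquad\En_\T\le\Gamma^2\En_{\T'}\ \text{ on }\R^n .
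\end{equation}
If all subtasks are solved, then there are at most $CS^2(S+\log_2m)\,m$ of them, and the output solves $\T$.
\end{lemma}

\begin{proof}
See \Cref{app:split}.
\end{proof}

We apply this reduction once between each pair of consecutive levels, beginning at an artificial level $q+1$ on which nothing is evaluated. Let
\begin{equation}\label{eq:M}
 \Theta\coloneqq4800\,q^3\Gamma^{2(q-1)},\qquad M_j\coloneqq\big(\Theta(1+L_j/\varepsilon)\big)^{2/7}\quad(j\le q),\qquad M_{q+1}\coloneqq1,
\end{equation}
and $m_j\coloneqq M_j/M_{j+1}\ge1$. Denote by $c_j$ the point of the most recent level-$j$ evaluation. The stored information determines the following approximations of the Hessian and the gradient at $c_1$:
\begin{equation}\label{eq:model}
 \bar H\coloneqq\sum_{j,k=1}^qQ_j\hess f(c_{\max\{j,k\}})Q_k,\qquad
 \bar g\coloneqq\sum_{j=1}^qQ_j\big(\grad f(c_j)+\bar H(c_1-c_j)\big).
\end{equation}
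The method is stated in \Cref{alg:main}. The rounding of $\sigma$ in its Newton step serves only to reuse factorizations; see \Cref{rem:algebra}.

\begin{algorithm}[t]
\caption{Accelerated MultiLevel Regularized Newton (AMLRN)}\label{alg:main}
\begin{algorithmic}
\REQUIRE $x_0$, $L$, $\varepsilon$, and $R_i$, $\delta_i$ for $i=1,\dots,q$.
\STATE Evaluate level $q$ at $x_0$, form $G$ and $\bar x$ by \eqref{eq:metric}, and set $x\coloneqq\bar x$.
\FOR{$\sigma=2^S\varepsilon,\,2^{S-1}\varepsilon,\dots,\varepsilon$}
\STATE Set $F\coloneqq f+\frac\sigma2|\cdot-\bar x|^2$.
\STATE Replace $x$ by $\textsc{Solve}_{q+1}(F,x,\sigma)$, and then by $\textsc{Solve}_{q+1}(F,x,\sigma/2)$.
\ENDFOR
\STATE \textbf{return} $\hat x\coloneqq x$.
\medskip
\STATE \textbf{Procedure} $\textsc{Solve}_j(F,x,\gamma)$, with $F=f+\psi$ and $\hess\psi=\sigma G$:
\IF{$j\le q$}
\STATE Set $c_j\coloneqq x$ and evaluate level $j$ at $c_j$.
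\ENDIF
\IF{$j\ge2$}
\STATE \textbf{return} $\textsc{Split}((F,x,\gamma),m_{j-1})$, passing each subtask to $\textsc{Solve}_{j-1}$.
\ELSE
\STATE Let $\hat\sigma$ be the smallest integer power of $9/8$ that is at least $\sigma$.
\STATE \textbf{return} $x-(\bar H+\hat\sigma G)^{-1}\big(\bar g+\grad\psi(x)\big)$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
We call a sequence of tasks $\T_{q+1},\T_q,\dots,\T_i$ \emph{admissible} if the following two conditions hold. Here $F_j$, $\gamma_j$, $\sigma_j$, and $r_j$ denote the function, gradient bound, modulus, and radius of $\T_j$.
\begin{enumerate}[label=(\roman*)]
\item $\sigma_{q+1}\ge\varepsilon$, $r_{q+1}\le1$, and $|x_{F_{q+1}}-x^*|\le1/4$.
\item For $i\le j\le q$, the pair $(\T,\T')=(\T_{j+1},\T_j)$ satisfies \eqref{eq:child} with $m=m_j$.
\end{enumerate}
Along an admissible sequence,
\begin{equation}\label{eq:scales}
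 \sigma_j\ge\varepsilon M_j^2,\qquad r_j\le M_j^{-3/2},\qquad|x_{F_j}-x^*|\le\tfrac14+3(q+1-j).
\end{equation}
The next lemma shows that the stored derivatives are then accurate enough for the Newton step.

\begin{lemma}\label{lem:newton}
Let $\T_{q+1},\dots,\T_1$ be admissible, and let $c_j$ be the starting point of $\T_j$ for $j\le q$. Then the Newton step in $\textsc{Solve}_1$ is well defined and solves $\T_1$.
\end{lemma}

\begin{proof}
Put $x\coloneqq c_1$ and $\eta\coloneqq3q/\Theta=(40q\Gamma^{q-1})^{-2}$. By \eqref{eq:task} and \eqref{eq:child}, we have $|c_i-c_k|\le3qr_k$ for $i\le k\le q$. Moreover, $L_j\le\varepsilon M_j^{7/2}/\Theta$. Hence \eqref{eq:scales} gives, whenever $i,j\le k\le q$,
\begin{equation}\label{eq:drift}
 \sqrt{L_jL_k}\,|c_i-c_k|\le\eta\,\varepsilon M_j^{7/4}M_k^{1/4}\le\eta\,\varepsilon M_j^2\le\eta\sigma_j .
\end{equation}
In the same way, $L_1r_1\le\sigma_1/\Theta$.

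\textbf{Step 1: the Hessian.} Apply \Cref{lem:metric}(c) to each of the $q^2$ blocks of $\bar H-\hess f(x)$, bound the larger of its two constants by $L_1$, and use \eqref{eq:drift} with $i=j=1$. This yields
\begin{equation}\label{eq:hesserr}
 |(\bar H-\hess f(x))v|_*\le q^2\eta\sigma_1|v|\le\frac{\sigma_1}{1600}|v|,\qquad v\in\R^n .
\end{equation}

\textbf{Step 2: the gradient.} Write $\En_j\coloneqq\En_{\T_j}(x)$. Since $|\grad F_j(c_j)|_*\le\gamma_j$,
\begin{align*}
 B(x,c_j)&=F_j(x)-F_j(c_j)-\ip{\grad F_j(c_j)}{x-c_j}-\frac{\sigma_j}{2}|x-c_j|^2\\
 &\le F_j(x)-F_j^*+\frac{\gamma_j^2}{2\sigma_j}\le\frac{\En_j}{\sigma_j}.
\end{align*}
Strong convexity also gives
\[
 \sigma_j|x-c_j|\le\gamma_j+\sqrt{2\sigma_j(F_j(x)-F_j^*)}\le\sqrt{3\En_j}.
\]
By \eqref{eq:model}, the $j$th block of the gradient error is
\begin{align*}
 Q_j(\bar g-\grad f(x))={}&Q_j\big(\grad f(c_j)+\hess f(c_j)(x-c_j)-\grad f(x)\big)\\
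 &+\sum_{k>j}Q_j\big(\hess f(c_k)-\hess f(c_j)\big)Q_k(x-c_j).
\end{align*}
We estimate the first term by \Cref{lem:metric}(d) and the sum by \Cref{lem:metric}(c). Together with \eqref{eq:drift} and $q\eta\le\sqrt\eta$, this gives
\[
 |Q_j(\bar g-\grad f(x))|_*\le2\sqrt{\eta\sigma_jB(x,c_j)}+q\eta\sigma_j|x-c_j|\le(2+\sqrt3)\sqrt{\eta\En_j}.
\]
By \eqref{eq:child} and \eqref{eq:task}, $\En_j\le\Gamma^{2(q-1)}\En_1\le\frac32\Gamma^{2(q-1)}\gamma_1^2$. Summing over $j$, we obtain
\begin{equation}\label{eq:graderr}
 |\bar g-\grad f(x)|_*\le5q\sqrt\eta\,\Gamma^{q-1}\gamma_1=\gamma_1/8 .
\end{equation}

\textbf{Step 3: the step.} By \eqref{eq:hesserr} and convexity, $\bar H+\hat\sigma G\succeq(1-\frac1{1600})\sigma_1G$. Hence the step $h$ is well defined, and \eqref{eq:graderr} implies $|h|\le\frac87r_1$. The equation that defines $h$ can be written as
\[
 \grad F_1(x)+\hess F_1(x)h=\grad f(x)-\bar g+\big(\hess f(x)-\bar H\big)h-(\hat\sigma-\sigma_1)Gh .
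\]
Using Taylor's theorem with \Cref{lem:metric}(b), we conclude that
\begin{align*}
 |\grad F_1(x+h)|_*&\le\frac{\gamma_1}8+\Big(\frac1{1600}+\frac18\Big)\sigma_1|h|+\frac{L_1}2|h|^2\\
 &\le\Big(\frac18+\frac16+\frac1\Theta\Big)\gamma_1\le\frac{\gamma_1}2 .
\end{align*}
\end{proof}

\begin{theorem}\label{thm:upper}
Let $f$ be convex and suppose that Assumptions~\ref{ass:L}, \ref{ass:R}, and~\ref{ass:delta} hold. Then \Cref{alg:main} returns a point $\hat x$ with $f(\hat x)-f^*\le\varepsilon$. The number $N_i$ of its level-$i$ evaluations satisfies
\[
 N_i\le\Big(1+\frac{LD\delta_i^2}{\varepsilon}\Big)^{2/7}\Big(C\log\Big(q+1+\frac{LD^3}{\varepsilon}\Big)\Big)^{5q},\qquad i=1,\dots,q .
\]
\end{theorem}

\begin{proof}
We first show, by induction on $j$, that a call $\textsc{Solve}_j(\T_j)$ solves $\T_j$ whenever the tasks $\T_{q+1},\dots,\T_j$ of the active calls form an admissible sequence. During a call on level $k$, the point $c_k$ remains the starting point of $\T_k$. Thus the case $j=1$ is \Cref{lem:newton}. Let $j\ge2$. By \eqref{eq:scales}, $\sigma_j\ge\varepsilon$, and every $v$ with $|v-x_{F_j}|\le3r_j$ satisfies $|v-x^*|\le1/4+3q\le4q$. By \Cref{lem:metric}(a), the hypotheses of \Cref{lem:split} hold. Each subtask in turn therefore extends the admissible sequence and is solved by the induction hypothesis. Hence the call solves $\T_j$.

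Next consider the main loop. For $F=f+\frac\sigma2|\cdot-\bar x|^2$, \Cref{lem:metric}(a) and the standard proximal inequality \eqref{eq:prox} give $|x_F-x^*|\le1/4$ and $|x_F-\bar x|\le1/4$. We claim that $|\grad F(x)|_*\le\sigma$ at the start of each pass. For the first pass, $|\grad f(\bar x)|_*\le\Lambda/4\le2^S\varepsilon$. If the claim holds for some pass, then both of its calls receive tasks that satisfy (i). The pass thus ends with $|\grad F(x)|_*\le\sigma/4$, and so $|x-\bar x|\le1/2$. Halving $\sigma$ changes the gradient by at most $\sigma/4$, which proves the claim for the next pass. After the last pass, in which $\sigma=\varepsilon$,
\[
 f(\hat x)\le F(\hat x)\le F^*+\frac\varepsilon{32}\le F(x^*)+\frac\varepsilon{32}\le f^*+\frac\varepsilon{16}.
\]

It remains to count. Apart from the initial evaluation, there is one level-$i$ evaluation for each call of $\textsc{Solve}_i$. Since $m_i\cdots m_q=M_i$, \Cref{lem:split} gives
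\[
 N_i\le1+2(S+1)\,M_i\prod_{j=i}^qCS^2(S+\log_2m_j).
\]
We have $\log_2m_j\le S$ for $j<q$, and $\log_2m_q\le S+\log_2\Theta\le CqS$. Furthermore, $M_i\le(\chi^3\Theta)^{2/7}(1+\kappa_i)^{2/7}$ and $\Gamma=(80S)^2$. Absorbing powers of $q$ into $C^q$, we obtain
\[
 N_i\le(CS)^{3q+1+8(q-1)/7}(1+\kappa_i)^{2/7}\le(CS)^{5q}(1+\kappa_i)^{2/7}.
\]
The result follows from $S\le C\log(q+1+\kappa_1)$.
\end{proof}

For fixed $q$, \Cref{thm:upper} matches \Cref{cor:lower} on every level, up to a polylogarithmic factor and a polylogarithmic additive term. In particular, the levels do not compete with each other. Near-optimal counts on all of them are attained in the same run.

The schedule of the method has a simple interpretation. By \eqref{eq:M} and \eqref{eq:scales}, every task on level $j\le q$ satisfies $\sigma_j\ge\sqrt{\Theta L_j\gamma_j}$. Up to the factor $\sqrt\Theta$, this is the regularization rule of \eqref{eq:rn}, with a level-dependent constant $L_j$. Once the regularization is that large, one evaluation on level $j$ suffices to halve the gradient bound, and the remaining work is left to the coarser levels.

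\subsection{Deep hierarchies and total cost}
The logarithmic factor in \Cref{thm:upper} grows with $q$. This dependence can be removed by skipping levels of similar quality.

\begin{corollary}\label{cor:depth}
Under the assumptions of \Cref{thm:upper}, let $\kappa\coloneqq16+\kappa_1$. Applied to a suitable subfamily of the levels, \Cref{alg:main} reaches accuracy $\varepsilon$ and, for every $i$, makes at most
\[
 (1+\kappa_i)^{2/7}\exp\big(C\sqrt{\log\kappa\,\log\log\kappa}\big)
\]
evaluations on the levels $i,\dots,q$.
\end{corollary}

\begin{proof}
Let $b\coloneqq\sqrt{\log\kappa\,\log\log\kappa}$, and group the levels according to the value of $\lfloor\log(1+\kappa_j)/b\rfloor$. The groups consist of consecutive levels, and there are $q'\le1+(\log\kappa)/b$ of them. Retain only the finest level of each group. The resulting hierarchy satisfies Assumption~\ref{ass:delta}, with the same $D$, if each retained level $j$ is assigned the number $\delta_{j'}$ of the coarsest level $j'$ in its group. This increases $1+\kappa_j$ by a factor of at most $e^b$. Now apply \Cref{thm:upper} and sum over the retained levels $j\ge i$. The claim follows from $q'e^b(C\log\kappa)^{5q'}\le e^{Cb}$.
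\end{proof}

\begin{remark}
Suppose that a level-$i$ evaluation costs $n_i^a$ for some $a>0$, and that $\delta_i\le D(n_1/n_i)^s$ with $s\ge7a/4$. Then $n_i^a\kappa_i^{2/7}\le n_1^a\kappa_1^{2/7}$. By \Cref{cor:depth}, the total cost of the evaluations is at most
\[
 \kappa^{o(1)}\big(n^a+n_1^a\kappa_1^{2/7}\big),
\]
compared with the bound $n^a\kappa_1^{2/7}$ for optimal single-level methods. Up to a subpolynomial factor, this is the cost of one fine evaluation plus that of solving a problem of the coarsest size.
\end{remark}

\begin{remark}\label{rem:algebra}
The savings extend to the matrix factorizations. Use an orthonormal basis adapted to the spaces $V_i$, and factorize $\bar H+\hat\sigma G$ by eliminating the blocks in the order $q,q-1,\dots,1$. The elimination of block $i$ costs $\Op(n_i^3)$ operations, and its contribution to the Schur complement depends only on $\hat\sigma$ and $c_i,\dots,c_q$. It is therefore needed at most once for each level-$i$ evaluation and each value of $\hat\sigma$. Each application of \textsc{Split} increases the modulus by a factor of at most $2^{2S+4}m^2$, so $\hat\sigma$ takes $\Op(qS)$ values. All other operations cost $\Op(n^2)$ per task. The total arithmetic cost is thus $\Op\big(qS\sum_iN_in_i^3+n^2\sum_iN_i\big)$.
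\end{remark}

\section{Conclusions}\label{sec:conclusions}
For convex functions with Lipschitz Hessians, the deterministic complexity of level $i$ in a nested hierarchy is $(LD\delta_i^2/\varepsilon)^{2/7}$. This holds up to logarithmic factors for fixed depth, and up to subpolynomial factors for arbitrary depth. Thus a coarse space that approximates a solution provably reduces the fine-level work, by an amount that no deterministic method can substantially improve.

Several questions remain. The lower bound concerns deterministic methods, requires a dimension that grows with the total number of evaluations, and counts a full gradient as a fine evaluation. The method needs the bounds $L$ and $\delta_i$ as input. Its constants and logarithmic factors are large, and we have not tested it numerically. A practical variant would choose the levels adaptively, and \Cref{lem:remainder} suggests that the Bregman divergence from the last fine point is the quantity to monitor.

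\appendix
\section{Background and proofs of the technical lemmas}
We use two standard facts. First, if $g:\R\to\R$ is convex, then $\Delta_\zeta g(t)$ is nonnegative and nondecreasing in $|\zeta|$. Second, let $F$ be a convex function with a minimizer $x_F$, and let $p_\nu$ minimize $F+\frac\nu2|\cdot-y|^2$. Then $|p_\nu-y|$ is nonincreasing in $\nu>0$, and
\begin{equation}\label{eq:prox}
 |p_\nu-y|^2+|p_\nu-x_F|^2\le|y-x_F|^2 .
\end{equation}

\subsection{Proof of \Cref{lem:link}}\label{app:link}
\begin{proof}
(a) The function $h_e$ is a linear combination, with bounded coefficients, of terms $\varphi(l)$ and $\mathbb E\,\omega(l)$. Here $l$ is a fixed or random linear form in $(a,b,z)$, and $\mathbb E|l(v)|^3\le C\norm v^3$ independently of $d$. Since $\varphi'''$ and $\omega'''$ are bounded, H\"older's inequality bounds the third derivative of each term by an absolute constant. Both $\varphi$ and $\omega$ vanish at $0$ together with their first two derivatives, which gives the second claim.

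(b) With a scalar standard Gaussian $\xi$, symmetry gives
\begin{equation}\label{eq:Psi}
 \Psi(t,z)=\tfrac12\mathbb E\,\Delta_{\xi\norm z}\,\omega(t),\qquad\partial_t^2\Psi(t,z)=\tfrac12\mathbb E\,\Delta_{\xi\norm z}\,\omega''(t).
\end{equation}
Since $\omega''$ is convex and $|\zeta|\le\norm z$, the difference $\Psi(a,z)-\Psi(a,\zeta)$ is convex in $a$. It remains to show that $Y(t,\zeta)+\Psi(t,\zeta)$ is convex in $t$. Define
\[
 \mathcal I\coloneqq\int_{-1}^{\pi+1}\big(|\zeta|-|s-t|\big)_+\,\dd s .
\]
If $g'$ is Lipschitz, then $\Delta_\zeta g(t)=\int_\R(|\zeta|-|s-t|)_+\,g''(s)\,\dd s$. The second derivative of $\beta^2$ is bounded by $2$ and vanishes outside $[0,\pi]$. Therefore
\[
 \Delta_\zeta\omega''(t)=40\,\mathcal I,\qquad|\Delta_\zeta\varphi''(t)|\le2\,\mathcal I .
\]
Since $\mathbb P(|\xi|\ge1)\ge1/4$, \eqref{eq:Psi} implies $\partial_t^2\Psi(t,\zeta)\ge5\,\mathcal I$.

Let $\eta\coloneqq\max_\pm|\beta(t\pm\zeta)-\beta(t)|$ and $l_0\coloneqq\min\{|\zeta|,1\}$, so that $\eta\le l_0$. If $\eta>0$, then $[t-|\zeta|,t+|\zeta|]$ meets $[0,\pi]$. Its intersection with $[-1,\pi+1]$ is then an interval of length at least $l_0$, and hence $\mathcal I\ge l_0^2/2$. Thus $\eta^2\le2\,\mathcal I$ in all cases. By Young's inequality and $\theta\le1$,
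\[
 \theta\,|\varphi''(t\pm\zeta)-\varphi''(t)|\le2\theta\beta(t)\eta+\theta\eta^2\le\theta^2\varphi''(t)+2\eta^2 .
\]
Inserting this into the definition of $Y$ gives
\[
 \partial_t^2Y(t,\zeta)\ge-2\eta^2-\tfrac12|\Delta_\zeta\varphi''(t)|\ge-5\,\mathcal I,
\]
which proves (b).

(c) By the convexity of $\varphi$ and $\omega$ and by \eqref{eq:Psi}, the quantities $\Delta_\zeta\varphi(a-b)$, $\Psi(a-b,\zeta)$, and $\Psi(a,z)-\Psi(a,\zeta)$ are nonnegative. The middle term of $Y$ is at least $-\theta\pi|\zeta|/2$. All of these terms vanish for $z=0$.

(d) Let $t\coloneqq a-b$ and $\zeta=-\theta b$. Two applications of Taylor's theorem give
\begin{align*}
 Y(t,\zeta)&=\theta^2\varphi(t)-\theta\varphi'(t)\zeta+\tfrac12\varphi''(t)\zeta^2+\Op(|\zeta|^3)\\
 &=\theta^2\big(\varphi(t)+\varphi'(t)b+\tfrac12\varphi''(t)b^2\big)+\Op(|b|^3)=\theta^2\varphi(a)+\Op(|b|^3),
\end{align*}
with absolute constants. Moreover, $|\partial_t\Psi(t,\zeta)|=\frac12|\mathbb E\,\Delta_{\xi\zeta}\omega'(t)|\le C\zeta^2$ for all $t$. Hence $|\Psi(a-b,\zeta)-\Psi(a,\zeta)|\le C|b|^3$, and (d) follows from \eqref{eq:link}.
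\end{proof}

\subsection{Proof of \Cref{lem:split}}\label{app:split}
\begin{proof}
We use the notation of \Cref{alg:split}. Write $x_s^*$ and $F_s^*$ for the minimizer and the minimum of $F_s$, and put $\vartheta\coloneqq2/T=1/(10S)$. The quadratic part of $F_s$ has Hessian $\sigma_sG$, and $\Lambda\le2^S\varepsilon\le2^S\sigma$. We show by induction that, at the start of stage $s$,
\begin{equation}\label{eq:stage}
 F_s(u_s)-F_s^*\le\frac{\gamma^2}{2\sigma_s},\qquad|x_s^*-x_F|\le r,\qquad F_s^*-F^*\le\frac{\gamma^2}{\sigma}.
\end{equation}
For $s=0$ this follows from \eqref{eq:task}. In Steps 1 and 2 we fix a stage for which \eqref{eq:stage} holds, and put $\bar r\coloneqq\gamma/\sigma_s\le r$. Note that $\lambda\rho=\gamma\sqrt m\ge\gamma\ge\tau$.

\textbf{Step 1: the procedure \textsc{Prox}.} Suppose that its input $y$ satisfies
\begin{equation}\label{eq:center}
 |y-x_s^*|\le2\bar r,\qquad\min F_s^\lambda-F_s^*\le2\gamma^2/\sigma_s .
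\end{equation}
Let $p_\nu$ minimize $F_s^\nu$. We claim that the first loop maintains
\begin{equation}\label{eq:inv}
 |\grad F_s^\nu(w)|_*\le\nu\rho/2 .
\end{equation}
The segment from $x_s^*$ to $y$ lies within distance $3r$ of $x_F$. Hence, initially,
\[
 |\grad F_s(y)|_*\le2\bar r(\Lambda+\sigma_s)\le2^{S+2}\gamma\le2^{S+3}\lambda\rho/2 .
\]
If \eqref{eq:inv} holds and $\nu$ is replaced by $\nu^+\ge\nu/(1+\alpha)$, then
\[
 |\grad F_s^{\nu^+}(w)|_*\le\frac{\nu\rho}2+(\nu-\nu^+)|w-y|\le\nu^+\Big(\frac{(1+\alpha)\rho}2+\alpha|w-y|\Big)=\nu^+\rho .
\]
Thus the next subtask is a task, and solving it restores \eqref{eq:inv}. It follows that the subtasks of the second loop are tasks as well, and that the output satisfies
\begin{equation}\label{eq:proxout}
 |\grad F_s(w)+\lambda G(w-y)|_*\le\tau .
\end{equation}

Every subtask has the form $\T'=(F_s^\nu,w,\gamma')$ with $\nu\ge\lambda$ and $(\nu/\lambda)\tau\le\gamma'\le\nu\rho$. Hence $\sigma'=\sigma_s+\nu\ge m^2\sigma$ and $r'\le\rho\le m^{-3/2}r$. By \eqref{eq:prox}, $|p_\nu-x_F|\le|y-x_s^*|+r\le3r$. Evaluating $F_s^\nu$ at $p_\lambda$ and using \eqref{eq:center} gives
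\[
 \min F_s^\nu-F_s^*\le\frac\nu\lambda\big(\min F_s^\lambda-F_s^*\big)\le\frac{2\nu\gamma^2}{\lambda\sigma}.
\]
Since $F\le F_s^\nu$, this and \eqref{eq:stage} imply, for all $v$,
\[
 \En_\T(v)\le\frac{4\nu}{\lambda}\gamma^2+\sigma'\big(F_s^\nu(v)-\min F_s^\nu\big)\le\Gamma^2\En_{\T'}(v).
\]
The last inequality uses $\Gamma\gamma'\ge\Gamma(\nu/\lambda)\tau=2(\nu/\lambda)\gamma$. This proves \eqref{eq:child}.

To count the subtasks, let $d_\lambda\coloneqq|p_\lambda-y|$. By \eqref{eq:inv}, $|w-y|\le|p_\nu-y|+\rho/2\le d_\lambda+\rho/2$ in the first loop, so $\alpha\ge\rho/(2\rho+2d_\lambda)$. As $\log_2(1+\alpha)\ge\alpha$ on $[0,1]$, this loop makes at most $1+(S+3)(2+2d_\lambda/\rho)$ passes. The second loop makes at most $1+\log_2(4T^2\sqrt m)$ passes. For the output $w$, \eqref{eq:proxout} gives $d_\lambda\le|w-y|+\rho$. The number of subtasks in one call is therefore at most
\begin{equation}\label{eq:proxcount}
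 C\big(S+\log_2m+S|w-y|/\rho\big).
\end{equation}

\textbf{Step 2: one stage.} Let $d_k\coloneqq|w_k-y_k|$ and
\[
 \Phi_k\coloneqq A_k\big(F_s(w_k)-F_s^*\big)+\tfrac12|z_k-x_s^*|^2 .
\]
The parameters satisfy
\[
 \lambda a_k^2\le A_k,\qquad A_k\ge\frac1{\sigma_s},\qquad\frac{T^2}{\sigma_s}\le A_{\bar k}\le\frac{2T^2}{\sigma_s},\qquad\bar k\le2Tm .
\]
By \eqref{eq:stage}, $\Phi_0\le\bar r^2$. We prove by induction on $k$ that
\begin{equation}\label{eq:potential}
 \Phi_k+\frac{m^2}4\sum_{j=1}^kd_j^2\le2\bar r^2 .
\end{equation}
Suppose that this holds up to $k-1$. Then $z_{k-1}$ and, by strong convexity, $w_{k-1}$ lie within distance $2\bar r$ of $x_s^*$. Hence so does $y_k$. Evaluating $F_s^\lambda$, with center $y_k$, at $(A_{k-1}w_{k-1}+a_kx_s^*)/A_k$ gives
\[
 \min F_s^\lambda-F_s^*\le\frac{A_{k-1}}{A_k}\big(F_s(w_{k-1})-F_s^*\big)+\frac{\lambda a_k^2}{2A_k^2}|z_{k-1}-x_s^*|^2\le\frac{\Phi_{k-1}}{A_k}\le\frac{2\gamma^2}{\sigma_s}.
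\]
Thus \eqref{eq:center} holds, and Step 1 applies to $y_k$. By convexity and the definition of $y_k$,
\begin{multline*}
 A_k\big(F_s(w_k)-F_s^*\big)-A_{k-1}\big(F_s(w_{k-1})-F_s^*\big)\\
 \le\ip{\grad F_s(w_k)}{A_k(w_k-y_k)+a_k(z_{k-1}-x_s^*)} .
\end{multline*}
By \eqref{eq:proxout}, $\grad F_s(w_k)$ differs from $\lambda G(y_k-w_k)$ by at most $\tau$ in the dual norm. Adding the change in $\frac12|z_k-x_s^*|^2$, we obtain
\begin{align*}
 \Phi_k-\Phi_{k-1}&\le-\lambda A_kd_k^2+\tfrac12\lambda^2a_k^2d_k^2+\tau\big(A_kd_k+2a_k\bar r\big)\\
 &\le-\tfrac14\lambda A_kd_k^2+A_k\tau^2/\lambda+2a_k\tau\bar r .
\end{align*}
Now $\lambda A_k\ge m^2$, $A_{\bar k}\tau\le\bar r/4$, and $\bar k\tau/\lambda\le\bar r$. Summing these inequalities bounds the left-hand side of \eqref{eq:potential} by $(1+\frac14+\frac12)\bar r^2$, which completes the induction.

Taking $k=\bar k$ in \eqref{eq:potential} and using $A_{\bar k}\ge T^2/\sigma_s$ yields
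\begin{equation}\label{eq:stageout}
 F_s(u_{s+1})-F_s^*\le\frac{\vartheta^2\gamma^2}{2\sigma_s},\qquad|u_{s+1}-x_s^*|\le\frac{\vartheta\gamma}{\sigma_s}.
\end{equation}
It also yields $\sum_kd_k^2\le8m\rho^2$, and hence $\sum_kd_k/\rho\le\sqrt{8m\bar k}\le4\sqrt T\,m$. By \eqref{eq:proxcount}, the stage poses at most $CS(S+\log_2m)\,m$ subtasks.

\textbf{Step 3: all stages.} We have $F_s^*\le F_{s+1}^*\le F_{s+1}(u_{s+1})=F_s(u_{s+1})$. By \eqref{eq:stageout}, both $F_{s+1}(u_{s+1})-F_{s+1}^*$ and $F_{s+1}^*-F_s^*$ are thus at most $\vartheta^2\gamma^2/(2\sigma_s)$. By \eqref{eq:prox} and \eqref{eq:stageout},
\begin{equation}\label{eq:move}
 \max\big\{|x_{s+1}^*-x_s^*|,\ |x_{s+1}^*-u_{s+1}|\big\}\le\vartheta\gamma/\sigma_s .
\end{equation}
Since $\vartheta\le1/10$ and $\sum_s1/\sigma_s\le2/\sigma$, summing these bounds over the completed stages proves \eqref{eq:stage} for $s+1$. Steps 1 and 2 therefore apply to all $S+1$ stages, which gives the stated number of subtasks.

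Finally, \eqref{eq:stageout} and \eqref{eq:move} imply $|u_{s+2}-u_{s+1}|\le\frac32\vartheta\gamma/\sigma_s$. Hence $|u_{S+1}-u_{s+1}|\le3\vartheta\gamma/\sigma_s$ for $s<S$. The segment from $x_S^*$ to $u_{S+1}$ lies within distance $3r$ of $x_F$, and $\Lambda\le\sigma_S$. Thus $|\grad F_S(u_{S+1})|_*\le(\Lambda+\sigma_S)\vartheta\gamma/\sigma_S\le2\vartheta\gamma$. We conclude that
\[
 |\grad F(u_{S+1})|_*\le|\grad F_S(u_{S+1})|_*+\sum_{s=0}^{S-1}\sigma_s|u_{S+1}-u_{s+1}|\le(2+3S)\vartheta\gamma\le\frac\gamma2,
\]
so the output solves $\T$.
\end{proof}

\end{document}
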